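# Parallelizing long annealing runs of Boltzmann Machines with random signs at low temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for the parallel simulation of a Boltzmann machine deteriorate as the connectivity grows and the temperature falls. We show that for weights with independent random signs this loss is only a transient. On any graph with $n$ vertices, $\tau$ sweeps of continuous time annealing can be reproduced, up to a small total variation error, in expected parallel time $\tau+n^{5/2}$ times a polylogarithmic factor. This requires the temperature to stay a polylogarithmic factor above the largest single weight. For the Sherrington–Kirkpatrick model every positive temperature is allowed, and $n^{5/2}$ becomes $n^{3/2}$. Sufficiently long runs of polynomial length therefore have speedup $n/\mathrm{polylog}\,n$, using about $n^2$ processors with real arithmetic. The proof rests on a dynamical pseudogap: from any initial configuration, the machine arranges itself so that, on time average, the neurons which are able to flip disturb each other little.

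## 1 Introduction

Consider a Boltzmann machine with $n\ge2$ neurons, configurations $x\in\{-1,1\}^n$ and energy $\mathcal H(x)=-\frac12x^TWx$. The matrix $W$ is symmetric with zero diagonal, and we choose units such that $|w_{ij}|\le1$. At temperature $T$ put

$$J=W/T,\qquad g=Jx,\qquad u_i=x_ig_i,\qquad c(u)=\frac1{1+e^{2u}},\qquad c_i=c(u_i).$$

A flip of neuron $i$ costs energy $2Tu_i$, and Glauber's rule accepts it with probability $c_i$. A *schedule* is a sequence $T_1\ge\dots\ge T_\tau>0$. During the $k$-th *sweep*, the time interval $[k-1,k)$, the temperature is $T_k$ and each neuron is tried at the times of a Poisson process of rate one. The sequential machine makes $n\tau$ trials on average, so the ideal speedup is $n$.

FAASSEN [10] made the full parallel machine converge to the right minima by attaching a damping gadget to every neuron. In his experiments the speedup vanished as the connectivity grew, and he suggested that this is not intrinsic. He also left a question about cooling undecided. At low temperature simultaneous flips are rarer, but each does more harm. Must the degree of parallelism be reduced as the machine cools?

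Later guarantees do pay for both connectivity and cold. Following FENG, HAYES and YIN [11], LIU and YIN [14] simulate a sweep in a number of rounds proportional to a norm of the Dobrushin influence matrix. For weights $\pm1$, degree $d$ and $T\ge1$ this norm has order $d/T$. On the complete graph their bound is $\sqrt n$ rounds per sweep at the critical temperature $\sqrt n$, and it gives no speedup at $T=1$. LEE [13], CHEN, LIU, YIN and ZHANG [8], and ANARI, DAS and HAQI [2] give parallel samplers for the Gibbs distribution of spin glasses, but only at high temperature.

In this paper we obtain a cost per sweep that depends on neither degree nor temperature. It is governed by a scale invariant *balance constant* $K$, defined in section 2, which is $O(\log^{3/2}n)$ with high probability for random signs on any graph. Given an error $0<\varepsilon<1$, let $\ell$ be the smallest even integer with

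$$\ell\ge C_0\big(K+\log(n\tau/\varepsilon)\big),$$

where $C_0$ is a large absolute constant. If $T_\tau\ge\ell^{16}$, we generate the whole trajectory, up to total variation $\varepsilon$, in expected parallel time $\ell^{O(1)}(\tau+n^{5/2})$. If the weights are also dense, any schedule is allowed and the time is $\ell^{O(1)}(\tau+n^{3/2})$. In both cases $\|W\|/T$ may be a power of $n$, and the machine need never approach its Gibbs distribution.

The mechanism is known in physics as a pseudogap. PALMER and POND [18] argued that stability forces small local fields to be rare in a spin glass. See [9] for a dynamical account and [16] for a survey. In sections 3 and 4 we prove versions that hold out of equilibrium, the first of them at all neurons simultaneously. Section 5 turns them into an algorithm. The idea that a parallel simulation needs good behavior only on typical configurations appears in [8] for the random cluster model.

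Our computer is a PRAM with unit cost for real arithmetic, elementary functions, and uniform and Gaussian random numbers. We write $X\lesssim Y$ for $X\le CY$. All constants $C$ are absolute and do not depend on $C_0$. In particular $(n\tau\ell)^{O(1)}e^{-\ell}\le e^{-\ell/2}\le\varepsilon$.

## 2 Balanced weights

Let $W_S$ be the principal submatrix on a set $S$ of neurons, and let $K\ge1$. We call $W$ *$K$-balanced* if

$$\|W_S\|\le K\max_{i\in S}\Big(\sum_{j\in S}w_{ij}^2\Big)^{1/2}\quad\text{for all nonempty }S,\tag{1}$$

where $\|\cdot\|$ is the operator norm. We call it *$K$-dense* if

$$\sum_{i,j\in S}w_{ij}^2\ge|S|^2/K-K|S|\quad\text{for all }S.\tag{2}$$

Fix the magnitudes $|w_{ij}|$ arbitrarily and choose the signs independently and uniformly. Consider nonzero $y,z\in\{-1,0,1\}^n$ with supports $Y,Z$. At most $(4n)^k$ pairs have $|Y|+|Z|=k$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all pairs satisfy

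$$(y^TWz)^2\lesssim\log n\;(|Y|+|Z|)\sum_{i\in Y,\,j\in Z}w_{ij}^2 .$$

If $Y,Z\subseteq S$ and $\rho$ is the maximum in (1), the last sum is at most $\rho^2\min(|Y|,|Z|)$. Hence $|y^TWz|\lesssim\rho\sqrt{\log n}\,\|y\|\|z\|$.

We pass to general vectors by level sets, in the manner of BILU and LINIAL [5]. A unit vector $\xi$ equals $\int_0^1\xi^{(t)}dt$, where $\xi^{(t)}_i=\mathrm{sign}(\xi_i)1\{|\xi_i|>t\}$ and $\int_0^1 2t\|\xi^{(t)}\|^2dt=1$. Splitting at $t=n^{-1/2}$ and using Cauchy–Schwarz gives $\int_0^1\|\xi^{(t)}\|dt\lesssim\sqrt{\log n}$. So (1) holds with $K\lesssim\log^{3/2}n$.

By the *Sherrington–Kirkpatrick (SK) model* we mean independent weights from a fixed nondegenerate symmetric subgaussian law, divided by their largest modulus. That modulus is $O(\sqrt{\log n})$ with high probability. By Chernoff's inequality and a union bound, with high probability every set of more than $O(\log n)$ neurons has a fixed fraction of its original weights bounded away from zero. So (2) also holds with $K=O(\log^{3/2}n)$, where the constant depends on the law.

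From now on $W$ is any $K$-balanced matrix. Note that $K\le\ell$ and that $\mathcal H$ ranges over an interval of length at most $\ell n^{3/2}$.

## 3 Entropy production and soft neurons

In this section $T\ge\ell^{16}$, so that $|J_{ij}|\le\eta:=\ell^{-16}$. Let $x^m$ be $x$ with neuron $m$ flipped, and let $\mathcal Lf(x)=\sum_mc_m(f(x^m)-f(x))$ be the generator. Define

$$a_j=1+\sum_kJ_{jk}^2c_k,\qquad d_j=\sum_kJ_{jk}x_kc_k,\qquad y_j=\max(\ell,\,3\ell+u_j).$$

The field $g_j$ has drift $-2d_j$ and variance rate $4(a_j-1)$, while $y_j$ measures how firmly neuron $j$ is held. We want to control the largest noise and the largest normalized drift:

$$\Lambda=\max\Big(1,\ \max_j\frac{\ell^2a_j}{y_j^2}\Big),\qquad R=\Big(\sum_{j=0}^nr_j^\ell\Big)^{1/\ell},$$

where $r_j=d_j/\sqrt{a_j}$ for $j\ge1$ and $r_0=\sqrt{\eta\Lambda}$. We always have $\Lambda\le\max_ja_j\le n$ and $R\le2\max_j|r_j|\lesssim\sqrt n$.

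Call neuron $j$ *soft* if $u_j\le2\ell$. Other neurons have $c_j\le e^{-4\ell}$. For soft $j$,

$$a_j\le25\Lambda,\qquad|d_j|\le5R\sqrt\Lambda.\tag{3}$$

Call the flip $(x,m)$ *mild* if $|u_m|\le\ell$. Its reverse is then mild too. For a function $F(x,m)$, which may depend on $x$ alone, write $F^*(x,m)=F(x^m,m)$. A flip of $m$ changes every other $u_k$ by at most $2\eta$, so $a_j^*=(1+O(\eta))a_j$. A mild flip changes $\Lambda$ by a bounded factor.

**Three estimates valid in every configuration.** With $\Gamma=\mathrm{diag}(\sqrt{c_k})$ and $J\circ J=(J_{jk}^2)$ we claim

$$\|\Gamma(J\circ J)\Gamma\|\lesssim\Lambda,\qquad\|\Gamma J\Gamma\|\lesssim\ell\sqrt\Lambda.\tag{4}$$

Rows and columns of neurons that are not soft contribute $O(1)$, so we delete them. The first bound is then Schur's test with the vector $(\sqrt{c_k})$, together with (3).

For the second, let $S$ contain each soft $k$ independently with probability $c_k$. For a unit vector $\xi$ put $\xi^S_k=\xi_k1\{k\in S\}/\sqrt{c_k}$. Since $J$ has zero diagonal,
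$$\xi^T\Gamma J\Gamma\xi=\mathbb E\,(\xi^S)^TJ\xi^S,\qquad\mathbb E\|\xi^S\|^2=1.$$
By Chernoff's inequality, $\sum_{k\in S}J_{jk}^2\le3a_j$ for all $j$, except with probability $ne^{-1/\eta^2}$. Then $\|J_S\|\lesssim\ell\sqrt\Lambda$ by (1) and (3). On the exceptional event the quadratic form has modulus at most $n(1+e^{4\ell})$, so this event contributes $O(1)$.

We also need a convex substitute for $c$. Put
$$\psi(u)=\log(1+e^{-2u})\ge c(u),\qquad\tilde a_j=1+\sum_kJ_{jk}^2\psi(u_k).$$
The third estimate is

$$\sum_{m\text{ mild}}c_m\big[(a_j^*-a_j)^2+(\tilde a_j^*-\tilde a_j)^2\big]\lesssim\eta^2\ell^2\Lambda\,a_j^2.\tag{5}$$

Indeed $f=c$ and $f=\psi$ both satisfy $|f'|+|f''|\lesssim c$, so the increment equals

$$J_{jm}^2\big(f(-u_m)-f(u_m)\big)-2x_m\sum_kJ_{jk}^2f'(u_k)x_kJ_{km}+O\Big(\sum_kJ_{jk}^2c_kJ_{km}^2\Big).$$

Square each term and sum against $c_m$. The first gives $O(\ell^2\eta^2a_j)$. The second gives $O(\ell^2\Lambda\eta^2a_j)$ by (4). By Cauchy–Schwarz the third gives at most $Ca_j\eta^2\sum_kJ_{jk}^2c_ka_k\lesssim\eta^2\Lambda a_j^2$.

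**Approximate reversibility.** Let $\nu$ be the law of the configuration at a given time, and write $\mathbb E$ for its expectation. Define

$$\pi(x,m)=\nu(x)c_m(x),\qquad\kappa=\sqrt{\pi\pi^*},\qquad\sigma=\sum_{x,m}\big(\sqrt\pi-\sqrt{\pi^*}\big)^2.$$

Since $\pi$ and $\pi^*$ have equal mass, $\sigma$ is at most the entropy production
$$\sum\pi\log\frac\pi{\pi^*}=\frac d{dt}\mathrm{Ent}(\nu)-\frac1T\frac d{dt}\mathbb E\mathcal H,$$
where $\mathrm{Ent}$ is Shannon entropy. Integrate over all sweeps with $T\ge\ell^{16}$ and sum by parts, using that $1/T$ is nondecreasing. This gives

$$\int\sigma\,dt\le n\log2+\eta\,\ell n^{3/2}\lesssim n^{3/2}.\tag{6}$$

Using such a budget in place of mixing is the idea of local stationarity [15].

Write $\pi(F)=\sum\pi F$, and likewise for $\kappa$. Cauchy–Schwarz gives a form of the thermodynamic uncertainty relation [3]:

$$\kappa(F)=\kappa(F^*),\qquad|\kappa(F)-\pi(F)|\le\sqrt{\sigma\,\pi(F^2)}.\tag{7}$$

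It follows that for $F_1\ge0$ and $0\le F_2\le B$,

$$\kappa\Big(\sqrt{(F_1+F_1^*)(F_2+F_2^*)}\Big)\lesssim\pi(F_1)+\pi(F_2)+B\sigma.\tag{8}$$

To see this, bound the root by a sum of four roots and use $\sqrt{st}\le\min(s,\sqrt{Bs})+t$ for $0\le t\le B$. Then apply (7) to $\min(F_1,\sqrt{BF_1})$ and to $F_2$, whose squares are at most $BF_1$ and $BF_2$.

If a flip is not mild, then it or its reverse has rate at most $e^{-2\ell}$. Using also $\pi\le2\pi^*+2(\sqrt\pi-\sqrt{\pi^*})^2$, we get

$$\kappa(\text{not mild})\le ne^{-\ell},\qquad\pi(\text{not mild})\lesssim\sigma+ne^{-2\ell}.\tag{9}$$

**The drift is smaller than the noise.** The main estimate is that for every law $\nu$,

$$\mathbb ER^2\lesssim\ell^{-7}\,\mathbb E\Lambda+\ell^{11}(1+\sigma).\tag{10}$$

The argument is related to CHATTERJEE's use of exchangeable pairs in equilibrium [7]. The difficulty is to obtain a small factor in front of $\mathbb E\Lambda$.

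Put $b_{jm}=J_{jm}/\sqrt{a_j}$, $b_{0m}=0$ and $\omega_j=(r_j/R)^{\ell-2}$. Then $\sum_mc_mb_{jm}^2\le1$, and $\sum_j\omega_j\le2$ by Hölder's inequality. The test function

$$G(x,m)=x_m\sum_jb_{jm}\omega_jr_j$$

satisfies $\sum_mc_mG\ge R^2-\eta\Lambda$ and $\sum_mc_mG^2\le4R^2$. So (7) yields

$$\mathbb ER^2\le\eta\,\mathbb E\Lambda+2\sqrt{\sigma\,\mathbb ER^2}+\tfrac12\kappa(|G+G^*|).\tag{11}$$

Since $|G|\lesssim\sqrt n$, flips that are not mild contribute at most $1$ to the last term, by (9). We consider mild flips from here on.

*Step 1: the increments of $r$.* For $j\ge1$ put

$$P_j=\sum_kb_{jk}\,\mathrm{sech}^2(g_k)J_{km},\qquad Q_j=\sum_k|b_{jk}|c_kJ_{km}^2,$$
$$D_j=|b_{jm}|+|P_j|+\eta Q_j+R\,|a_j^*-a_j|/a_j,$$

and put $D_0=(r_0-r_0^*)_+$. We have $d_j=\frac12\sum_kJ_{jk}(x_k-\tanh g_k)$. Within distance $2\eta$ of $g_k$, the first three derivatives of $\tanh$ are $O(c_k)$. Evaluate $\tanh g_k^*-\tanh g_k$ once by the trapezoid rule, whose error is of third order, and once by Taylor's formula. For $j\ge1$ this gives the two bounds

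$$|r_j^*-r_j|\le C_1(D_j+D_j^*),\qquad|r_j^*-r_j|\le C_1(D_j+Q_j).\tag{12}$$

As $m$ is soft, Cauchy–Schwarz and (3) give $|P_j|\lesssim\sqrt\Lambda$ and $Q_j\le5\eta\sqrt\Lambda\le5\sqrt\eta\,R$.

Let $N=\Lambda+R^2$. For all $j\ge0$,

$$D_j^2\lesssim N,\qquad\sum_{m\text{ mild}}c_mD_j^2\lesssim\ell^2N+\eta N^2.\tag{13}$$

The first bound is now immediate. With (12) it shows that a mild flip changes $N$ by a bounded factor. For $j\ge1$ the sum is $O(1+\ell^2\Lambda+\eta^2\Lambda^2+\eta^2\ell^2\Lambda R^2)$ by (4) and (5).

For $j=0$ we may assume $\Lambda>1$. Let $i$ attain the maximum defining $\Lambda$. Then
$$D_0\le r_0\big(|\log(a_i^*/a_i)|+|\log(y_i^*/y_i)|\big).$$
So the sum is at most $C\eta\Lambda(\eta^2\ell^2\Lambda+a_i/y_i^2+1)\lesssim\eta\Lambda^2$, where the $1$ accounts for $m=i$.

*Step 2: matching weights and endpoints.* Put
$$\hat\omega_j=\Big(\frac{\max(|r_j|,|r_j^*|)}{\max(R,R^*)}\Big)^{\ell-2}\le\omega_j+\omega_j^*.$$
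We claim

$$\sum_j\hat\omega_j(r_j^*-r_j)^2\lesssim\sum_j\omega_jD_j^2+\sum_j(\omega_jD_j^2)^*+\frac1n.\tag{14}$$

Fix $j$. By symmetry assume $|r_j|\ge|r_j^*|$, so that $\hat\omega_j\le\omega_j$. If $j=0$ or $|r_j^*-r_j|\le2C_1D_j$, the term is $O(\omega_jD_j^2)$. Otherwise (12) shows that $|r_j^*-r_j|$ is both $O(D_j^*)$ and $O(\sqrt\eta R)$, and there are two cases.

1. If $|r_j|\ge R/2$, then $|r_j^*|\ge(1-C\sqrt\eta)|r_j|$. Hence $\hat\omega_j\lesssim\omega_j^*$, and the term is $O((\omega_jD_j^2)^*)$.
2. If $|r_j|<R/2$, the term is $O(n2^{-\ell})$.

This proves (14).

*Step 3: the increments of $G$.* If $R\ge R^*$, then

$$|\omega_jr_j-\omega_j^*r_j^*|\le\frac{|r_j^{\ell-1}-(r_j^*)^{\ell-1}|}{R^{\ell-2}}+\omega_j^*R\Big(1-\frac{(R^*)^\ell}{R^\ell}\Big)\le\ell\hat\omega_j|r_j^*-r_j|+\ell\omega_j^*\sum_i\hat\omega_i|r_i^*-r_i|.$$

The case $R<R^*$ is symmetric. Also $R|b_{jm}^*-b_{jm}|\lesssim|b_{jm}|D_j$. By Cauchy–Schwarz, (14) and the comparability of $N$ and $N^*$,

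$$|G+G^*|\lesssim\ell\sqrt{(F_1+F_1^*)(F_2+F_2^*)},$$

where
$$F_1=\sqrt\eta\,N\sum_j\omega_jb_{jm}^2,\qquad F_2=\frac{\sum_j\omega_jD_j^2+1/n}{\sqrt\eta\,N}$$
on mild flips, and both vanish elsewhere. We have $\pi(F_1)\lesssim\sqrt\eta\,\mathbb EN$. By (13), $F_2\lesssim\eta^{-1/2}$ and $\pi(F_2)\lesssim\ell^2\eta^{-1/2}+\sqrt\eta\,\mathbb EN$. So (8) bounds the last term of (11) by $C\ell^{-7}\mathbb EN+C\ell^{11}(1+\sigma)$. Absorbing the terms with $\mathbb ER^2$ into the left side proves (10).

**The noise is small.** A field with much noise and little drift cannot remain on the stable side of its threshold. We express this with the Lyapunov function

$$V=\max\Big(0,\ \max_j\log\frac{\ell^2\tilde a_j}{y_j^2}\Big),\qquad\log\Lambda\le V\lesssim\ell .$$

Let $\mathcal U$ be the set of configurations with some $u_k<-\ell$. Suppose that $x\notin\mathcal U$ and $V(x)>0$, and let $j$ attain the maximum. Then
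$$\mathcal LV\ge\mathcal L\log\tilde a_j-2\mathcal L\log y_j.$$
Outside $\mathcal U$ we have $\tilde a_j\lesssim\ell a_j$, so $\Lambda/\ell^3\lesssim a_j/y_j^2\le\Lambda$.

A flip of $m\ne j$ multiplies $y_j$ by $1+z$ with $z=-2x_jx_mJ_{jm}/y_j$, and $-\log(1+z)\ge-z+z^2/4$. A flip of $j$ at most doubles $y_j$. Therefore

$$-\mathcal L\log y_j\ge\frac{a_j-1}{y_j^2}-\frac{2|d_j|}{y_j}-1\ge\frac\Lambda{C\ell^3}-2R\sqrt\Lambda-2.$$

Convexity of $\psi$, the identity $\psi'=-2c$ and (3) give

$$\mathcal L\tilde a_j\ge-\sum_kJ_{jk}^2\big(4c_k|d_k|+\psi(u_k)\big)\ge-C(R\sqrt\Lambda+1)\tilde a_j .$$

No flip from $x$ halves $\tilde a_j$, so we may apply $\log(1+z)\ge z-z^2$. The quadratic term is bounded by (5), because the flips from $x$ that are not mild have negligible rate. Thus
$$\mathcal L\log\tilde a_j\ge-C(R\sqrt\Lambda+1+\eta^2\ell^2\Lambda).$$

If $V(x)=0$, then $\Lambda=1$ and $\mathcal LV\ge0$. On $\mathcal U$ we use only $\mathcal LV\ge-C\ell n$ and $\Lambda\le n$. In all cases

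$$\mathcal LV\ge\frac\Lambda{C\ell^3}-C\ell^3R^2-C-C\ell n\,1_{\mathcal U}.$$

Take expectations and integrate over one sweep. The left side gives $O(\ell)$, and $\nu(\mathcal U)\le2\pi(\text{not mild})$. By (9),
$$\int\mathbb E\Lambda\lesssim\ell^4+\ell^6\int\mathbb ER^2+\ell^4n\int\sigma.$$
Insert (10) and absorb the resulting term $\ell^{-1}\int\mathbb E\Lambda$. Summing over the sweeps with $T\ge\ell^{16}$ and using (6), we obtain

$$\int\mathbb E(\Lambda+R^2)\,dt\lesssim\ell^{17}(\tau+n^{5/2}).\tag{15}$$

## 4 Dense machines at all temperatures

Now let $W$ be $K$-dense as well, and let $T>0$ be arbitrary. We bound the total flip rate $A=\sum_ic_i$. Put $v_i=Tu_i$, so that $|v_i|\le n$, and define

$$\varphi(v)=T\psi(v/T)+\int_0^{\max(-v,0)}\log(1+s)\,ds,\qquad\Phi=\sum_i\varphi(v_i),\qquad M=\sum_ic_i(1+T+|v_i|).$$

The function $\varphi$ is convex and nonnegative. It satisfies $|\varphi'(v_i)|\lesssim\ell c_i$ and $\varphi(v_i)\lesssim\ell(T+|v_i|)$. For $|z|\le2$ we have

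$$\varphi(v+z)-\varphi(v)-\varphi'(v)z\gtrsim\frac{c(v/T)\,z^2}{1+T+|v|}.\tag{16}$$

To check this, distinguish three cases.

1. If $v\ge0$, use the first summand of $\varphi$. For $u\ge0$ we have $\psi''(u+s)\ge2c(u)e^{-2|s|}$, which gives a lower bound of order $c(v/T)\min(z^2/T,|z|)$.
2. If $v<0$ and $v+z/2\le0$, use $\varphi''\ge1/(2+|v|)$ between $v$ and $v+z/2$.
3. If $v<0<v+z/2$, the left side is at least its value for base point $0$ and increment $v+z\ge z/2$. The first case then applies.

A flip of $i$ changes $v_j$ by $-2x_ix_jw_{ij}$ for $j\ne i$, and it lowers $\varphi(v_i)$ by at most $\varphi(v_i)$. So

$$\mathcal L\Phi\ge-C\ell M-2\sum_{i,j}c_ix_iw_{ij}x_j\varphi'(v_j)+\frac1C\sum_{i,j}\frac{c_ic_jw_{ij}^2}{1+T+|v_j|}.$$

Let $S$ contain each $i$ independently with probability $c_i$. The middle sum is the expectation of a bilinear form of $W_S$ on two vectors with entries $O(1)$ and $O(\ell)$. By (1) its modulus is at most $C\ell^2\,\mathbb E|S|^{3/2}\lesssim\ell^2(A+1)^{3/2}$.

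By Markov's inequality, the neurons with $1+T+|v_j|\le2M/A$ carry total rate at least $A/2$. Intersect $S$ with these neurons and average (2). The last sum is then at least
$$\frac A{2M}\Big(\frac{A^2}{4K}-KA\Big),$$
which is at least $A^3/(16\ell M)$ when $A\ge8\ell^2$.

For any constant $C'$ we have $A^3/(\ell M)+C'\ell^5M\ge2\sqrt{C'}\,\ell^2A^{3/2}$. Taking $C'$ large gives

$$\ell^2A^{3/2}\le\mathcal L\Phi+C\ell^5(M+1).$$

For $A<8\ell^2$ this holds directly, on dropping the last sum.

Next, $\mathcal L\mathcal H=2\sum_ic_iv_i$, and splitting at $v_i=\ell T$ shows $\sum_ic_i(v_i)_+\le\ell T(A+1)$. Hence $M\le-\frac12\mathcal L\mathcal H+C\ell(1+T)(A+1)$. By Young's inequality,

$$\tfrac12\ell^2A^{3/2}\le\mathcal L\Phi-C\ell^5\mathcal L\mathcal H+C\ell^{14}(1+T)^3.$$

Consider a block of consecutive sweeps with $T\le\sqrt n$. There $\Phi\lesssim\ell^2n^{3/2}$, because $\|Wx\|_1\le n\|W\|$. Moreover $\partial\varphi/\partial T=\psi(u)-u\psi'(u)$, with $u=v/T$, is a binary entropy and lies in $[0,\log2]$. All temperature changes together therefore move $\Phi$ by at most $n^{3/2}$. Integrating over the block gives
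$$\int\mathbb EA^{3/2}\,dt\lesssim\ell^4n^{3/2}+\ell^{12}\sum_k(1+T_k)^3.$$

Choose the blocks so that $1+T$ lies between consecutive powers of two, and use $A/(1+T)^2\le1+A^{3/2}/(1+T)^3$. For $T>\sqrt n$ we have $A\le T^2$ trivially. Altogether,

$$\int_0^\tau\frac{\mathbb EA}{(1+T)^2}\,dt\lesssim\ell^{12}(\tau+n^{3/2}).\tag{17}$$

Since $\Lambda\le1+A/T^2$, the estimates (17), (10) and (6) improve (15) for dense machines. Over the sweeps with $T\ge\ell^{16}$,

$$\int\mathbb E(\Lambda+R^2)\,dt\lesssim\ell^{12}(\tau+n^{3/2}).\tag{18}$$

## 5 Parallel windows

We cut the run into windows and generate all flips of a window together. A window may contain polynomially many flips. Their interactions are weak but cannot be neglected, so we first show how to sample them jointly.

**Weakly coupled trials.** Let $L$ be a strictly lower triangular $m\times m$ matrix with $m\le n\ell$ and $\|L\|\le\ell^{-2}$. Let $|u_s|\le n$, and let each $q_s$ be either $1$ or $\min(1,e^8c(u_s))$. Consider the bits generated by

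$$\mathbb P(\zeta_s=1\mid\zeta_1,\dots,\zeta_{s-1})=c\big(u_s+(L\zeta)_s\big)/q_s,\tag{19}$$

stopped before the first $s$ with $|(L\zeta)_s|>1$. We show how to sample them in parallel time $\ell^{O(1)}$ with error $O(e^{-\ell})$.

Draw $\gamma_s\sim N(0,\ell^{-2})$ independently and clip them to $[-\frac12,\frac12]$. Fix a piecewise polynomial $C^2$ function $\chi$ with bounded derivatives, $|\chi|\le3$, and $\chi(y)=y$ on $[-2,2]$. Put
$$p_s(y)=\mathrm{Re}\;c\big(u_s+\chi(y)+i\gamma_s\big)/q_s.$$
Explicitly,

$$\mathrm{Re}\;c(t+i\gamma)=\frac{1+e^{2t}\cos2\gamma}{1+2e^{2t}\cos2\gamma+e^{4t}}\le2c(t),\qquad\cos2\gamma\ge\tfrac12 .$$

This expression and its complement to $1$ are ratios of positive sums of exponentials. Also $p_s\le\frac12$ when $q_s<1$. Hence $0<p_s<1$, and $\log p_s$ and $\log(1-p_s)$ have bounded first and second derivatives.

Replace (19) by the rule
$$\xi_s\sim N\big(\ell(L\zeta)_s,1\big),\qquad\zeta_s\sim\mathrm{Bernoulli}\big(p_s(\xi_s/\ell)\big),\qquad s=1,\dots,m.$$
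Before clipping, the argument of $c$ is perturbed by a rotation invariant complex Gaussian. Its modulus exceeds $\frac12$ with probability $e^{-\ell^2/8}$. Since $c$ is holomorphic for $|\mathrm{Im}\,u|<\pi/2$, the mean value property shows that each probability in (19) changes by at most $e^{-\ell^2/8}$. It remains to sample the new process for given $\gamma$.

Let $M_1=\ell L$ and $M_2=(2\ell^{-2}I-M_1^TM_1)^{1/2}$. Add a variable $\xi'\sim N(M_2\zeta,I)$, and write $\Xi=(\xi,\xi')$ and $\theta=M_1^T\xi+M_2^T\xi'$. The couplings between different bits cancel, and the joint density is proportional to

$$e^{-\|\Xi\|^2/2}\prod_s\big(e^{\theta_s-\ell^{-2}}p_s(\xi_s/\ell)\big)^{\zeta_s}\big(1-p_s(\xi_s/\ell)\big)^{1-\zeta_s}.$$

This is a machine with two layers, in which each layer has independent coordinates given the other. We update the layers alternately, starting at $\zeta=0$. The Gaussian decoupling is the one used for high temperature Ising measures in [4, 8].

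After summing over $\zeta$, the logarithm of the $s$-th factor is a function of $(\theta_s,\xi_s/\ell)$ with bounded Hessian. So the negative log density of the law $\mu$ of $\Xi$ has Hessian $I+O(\ell^{-2})\succeq\frac12I$. Such a law satisfies Talagrand's inequality [17]: any law $\mu'$ can be coupled to $\mu$ with $\mathbb E\|\Xi'-\Xi\|^2\le4\,\mathrm{KL}(\mu'\|\mu)$.

The log-odds of $\zeta$ given $\Xi$ form an $O(1/\ell)$-Lipschitz function of $\Xi$. The conditional laws given $\Xi'$ and $\Xi$ therefore have relative entropy $O(\ell^{-2})\|\Xi'-\Xi\|^2$. By joint convexity and data processing, each double update multiplies the relative entropy of $\zeta$ with respect to its target by $O(\ell^{-2})$. The initial value is $-\log\mathbb P(\zeta=0)\lesssim nm$. By Pinsker's inequality, $O(\ell)$ updates suffice.

Each update is fast. Up to a shift, $\xi_s$ has conditional density proportional to $e^{-z^2/2+f(z)}$ with $f$ $1$-Lipschitz. Rejection from $N(0,2)$ succeeds with constant probability, and we allow $O(\ell)$ attempts. We apply $M_2$ through $O(\ell)$ terms of its binomial series, which converges geometrically. The errors of both truncations can be made smaller than $e^{-2\ell}$.

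**One window.** Let $T\ge\ell^{16}$ and let the window start in configuration $x$. Put

$$S=\{k:u_k(x)\le\ell\},\qquad\Lambda_0=\max\big(1,\max_{j\in S}a_j(x)\big),\qquad\delta=\ell^{-12}/\Lambda_0.$$

The window ends as soon as one of the following happens:

1. time $\delta$ has passed, or the sweep ends;
2. a flip occurs that is not mild;
3. some $k\in S$ has $|g_k-g_k(x)|>1$, or some $k\notin S$ has $u_k<\ell-1$.

Within a window we suppress all flips outside $S$. Over the whole run this causes an error of at most $n\tau e^{2-2\ell}$.

Give each $k\in S$ a clock. Its first ring comes at rate $q_k=\min(1,e^8c_k(x))$, and later rings come at rate one. At the first ring, flip $k$ with probability $c_k/q_k$, using the current value of $c_k$. At later rings, set $k$ to $-x_k$ with probability $c(x_kg_k)$ and to $x_k$ otherwise, using the current field. Until the window ends, every $k\in S$ then flips with its correct intensity $c_k$.

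All rings up to time $\delta$ can be drawn in advance. Number them in order of time, and let $\zeta_s=1$ if ring $s$ leaves its neuron $k$ in state $-x_k$. These bits obey (19), with $u_s=u_k(x)$. The entry $L_{ss'}$ equals $-2x_kJ_{kj}x_j$ if $s'$ is the last ring of neuron $j$ before $s$, and is zero otherwise.

Let $F$ be the set of neurons that ring. Each $k\in S$ belongs to $F$ independently, with probability at most $e^8\delta c_k(x)$. By Chernoff's inequality, except with probability $O(ne^{-\ell})$, no neuron rings more than $\ell$ times and

$$\sum_{k\in F}J_{jk}^2\lesssim\delta\Lambda_0+\ell\eta^2\lesssim\ell^{-12}\quad\text{for all }j\in S.\tag{20}$$

Then $\|J_F\|\lesssim\ell^{-5}$ by (1).

Group the rings by their number on their own clock. This divides $L$ into at most $\ell\times\ell$ blocks. Up to signs of rows and columns and a factor $2$, each block is a difference of two matrices obtained from a submatrix of $J_F$ by a mask of the form $1\{t'_j<t_k\}$. Repeatedly halving the ordered list of times writes such a masked matrix as a sum of $O(\log n)$ block diagonal matrices, each of norm at most $\|J_F\|$. So $\|L\|\lesssim\ell^2\|J_F\|\lesssim\ell^{-3}$, and the sampler above applies.

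Having sampled $\zeta$, we compute all fields by prefix sums, locate the end of the window and discard later flips. One window takes time $\ell^{O(1)}$ on $n^2\ell^{O(1)}$ processors.

Every window ends with a flip, ends with a sweep, or lasts at least $\ell^{-12}/n$. The true process makes at most $\ell n\tau$ flips, except with probability $e^{-\ell}$. We therefore abort after $3\ell^{12}n\tau$ windows, or if one of the bounds on the rings fails. Coupling window by window, the output agrees with the true trajectory except with probability $(n\tau\ell)^{O(1)}e^{-\ell}$. This exceptional event is also negligible for the expected running time.

**Counting windows.** Put $\Theta(t)=\int_0^t(\Lambda+R^2)$ along the true trajectory, over the sweeps with $T\ge\ell^{16}$.

Every $k\in S$ stays soft until its window ends. If it has not flipped, then $u_k\le\ell+1$. If it has flipped, the flip was mild, so $|g_k|\le\ell+2$ throughout.

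*Windows of full length $\delta$.* Neurons in $S\setminus F$ keep at least the fraction $e^{-2}$ of their initial rates. By (20), $a_j\gtrsim a_j(x)$ for all $j\in S$ throughout the window. Hence $\Lambda\gtrsim\Lambda_0$ by (3), and $\Theta$ grows by at least $\ell^{-12}/C$.

*Windows ended by rule 2.* By (9) and (6), their expected number is $O(n^{3/2})$.

*Windows ended by rule 3.* Let $Y_k(t)$ be the sum of the changes of $g_k$ caused by flips that occur while $k$ is soft. In such a window some $Y_k$ moves by at least $\frac12$. For $k\notin S$, consider the time after $u_k$ last exceeded $\ell$.

By (3), $Y_k$ has drift at most $10R\sqrt\Lambda$ in modulus, variance rate at most $100\Lambda$, and jumps at most $2\eta$. Cut time into cells in which $\Theta$ grows by $\ell^{-2}$. There are $O(\ell^2n\tau)$ cells. FREEDMAN's inequality [12], in its continuous time form, says that a martingale with jumps at most $b$ and predictable variation at most $v$ moves by $z$ with probability at most $2\exp(-z^2/(2v+2bz))$. So, except with probability $(n\tau\ell)^{O(1)}e^{-\ell}$, every $Y_k$ stays within $\frac18$ of its starting value in every cell. Each window ended by rule 3 then contains a whole cell.

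Altogether the expected number of windows is at most
$$C\Big(\tau+n^{3/2}+\ell^{12}\int\mathbb E(\Lambda+R^2)\,dt\Big),$$
and the integral is bounded by (15) or (18).

In a dense machine there may remain sweeps with $T<\ell^{16}$. There we generate the flips one at a time by the rejection free method of BORTZ, KALOS and LEBOWITZ [6], at parallel cost $O(\log n)$ per flip and per sweep. By (17), the expected number of these flips is $\ell^{O(1)}(\tau+n^{3/2})$. The following theorem collects what has been proved.

**Theorem 1** *Let $W$ be $K$-balanced with $|w_{ij}|\le1$, let $T_1\ge\dots\ge T_\tau>0$, and let the initial configuration be arbitrary. Let $\ell=O(K+\log(n\tau/\varepsilon))$ be as in section 1.*

*i) If $T_\tau\ge\ell^{16}$, then $n^2\ell^{O(1)}$ processors can generate the trajectory of the sequential machine, up to total variation $\varepsilon$, in expected time $\ell^{O(1)}(\tau+n^{5/2})$. Moreover the trajectory satisfies*
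$$\mathbb E\int_0^\tau\max_{j\text{ soft}}\sum_k\frac{w_{jk}^2c_k}{T^2}\,dt\lesssim\ell^{17}(\tau+n^{5/2}).$$

*ii) If $W$ is also $K$-dense, the simulation needs no lower bound on $T_\tau$ and takes expected time $\ell^{O(1)}(\tau+n^{3/2})$. Moreover*
$$\sum_{k=1}^\tau\frac{\mathbb E[\text{number of flips in sweep }k]}{(1+T_k)^2}\lesssim\ell^{12}(\tau+n^{3/2}).$$

*iii) For arbitrary magnitudes and independent uniform signs, $W$ is $O(\log^{3/2}n)$-balanced with probability at least $1-1/n$. The SK model is in addition $O(\log^{3/2}n)$-dense with probability tending to one.*

## 6 Interpretation

The length of a window plays the role of the activation level $\alpha$ of AARTS and KORST [1]: it is the fraction of a sweep that is carried out at once. Suppose that $K$ is polylogarithmic, that $\tau$ and $1/\varepsilon$ are polynomial in $n$, and that $\tau$ exceeds the additive term in Theorem 1. Then this fraction is on average $1/\mathrm{polylog}\,n$ throughout the temperature range of the theorem.

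The dense case shows how the two effects discussed by FAASSEN compare. One flip disturbs a normalized field by about $1/T$, which grows under cooling. But for $1\le T\le\sqrt n$ only about $T^2$ flips occur per sweep on average, up to logarithms. Balanced signs make the disturbances add in squares, so the total does not grow. In this sense the natural damping of Glauber's rule suffices. Our algorithm still corrects the remaining interactions, and we make no claim about convergence of the uncorrected synchronous machine.

Some hypothesis on the signs is needed for these activity bounds. If $w_{ij}=-1$ for all $i\ne j$, the machine is dense but its balance constant is $\sqrt{n-1}$. In equilibrium at $T\ge1$ we typically have $|\sum_ix_i|=O(\sqrt T)$, so a sweep contains order $n$ flips. Positively weighted max cut instances of large degree, such as those in [10], likewise have a large balance constant, and Theorem 1 gives no useful bound for them.

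## 7 Conclusion

For random signs and sufficiently long runs of polynomial length, annealing admits speedup $n/\mathrm{polylog}\,n$. This holds on every graph down to a polylogarithmic multiple of the largest weight, and for the SK model at every positive temperature. The result is asymptotic, and we have not optimized the powers of $\ell$. Two questions remain open: whether the last stage of cooling can be treated on graphs of intermediate degree, and how far the additive terms $n^{5/2}$ and $n^{3/2}$ can be reduced.
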